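# A Short Proof of the Fictitious Play Property for Games with Identical Interests

Claude

*Autonomous unpublished manuscript*

Monderer and Shapley proved that in a finite $n$-person game with identical interests, the beliefs in every fictitious play process approach the set of equilibria. We derive their theorem, with no restriction on ties, from one inequality for the unnormalized counts of play. *Journal of Economic Literature* Classification Numbers: C72, C73.

## Introduction

A finite game is played repeatedly. At every stage each player chooses a best reply to the empirical frequencies of the other players' past actions. This is the fictitious play process of Brown [6]. The game has the *fictitious play property* (FPP) if these frequencies always approach the set of equilibria, whatever the first moves and however ties are broken. Robinson [11] established the FPP for 2-person zero-sum games. Monderer and Shapley [9] established it for $n$-person games with a common payoff function, and hence for games with identical interests.

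The proof in [9] concerns the sum $a_t$ of the gains that the players could obtain by deviating from the beliefs at stage $t$. An expansion of the payoff with a second-order error term gives $\sum a_t/t<\infty$. It follows that the Cesàro means of $a_t$ tend to zero, and a separate lemma on the speed of the beliefs removes the averaging. The most economical version known to us is the one used for mean field games by Cardaliaguet and Hadikhanloo [8, Lemma 2.7]. It retains the expansion and the series, and finishes by combining them with an estimate $|a_{t+1}-a_t|\le C/t$. Candogan, Ozdaglar, and Parrilo [7] extend the approach of [9] to near-potential games. Benaïm, Hofbauer, and Sorin [3] give another proof, through differential inclusions. Berger [4] has a very short argument in a different setting: two players who update alternately in a nondegenerate ordinal potential game.

In this note we make the common payoff nonnegative and evaluate it at the *counts* of past actions. Counts can only grow. Therefore the higher-order terms in the expansion can be discarded, and the best-reply payoffs never decrease. These two facts give a single inequality, which we use twice: once to show that the payoff converges, and once to show that $a_t\to0$. The proof needs no error term, Lipschitz estimate, infinite series, or Cesàro mean, and it relies on no earlier result about fictitious play.[^1]

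[^1]: Several ingredients are borrowed. Following the common payoff and the quantity $a_t$ is the idea of [9], and cumulative payoffs are the variables of Robinson [11]. Exact monotonicity for homogeneous polynomials with nonnegative coefficients is familiar from the inequality of Baum and Eagon [2]. Our last step is the classical difference-quotient argument for the monotone density theorem [5, Theorem 1.7.2]. What we believe to be new is Lemma 1 and the derivation of the theorem from it.

## 1. Fictitious Play

Consider a game with players $1,\dots,n$, finite strategy sets $Y^i$, and payoff functions $u^i$ on $Y=Y^1\times\dots\times Y^n$. We regard a pure strategy of Player $i$ as a unit vector in $\mathbb R^{Y^i}$. Let $\Delta^i$ be the simplex spanned by these vectors, and let $\Delta=\Delta^1\times\dots\times\Delta^n$. For every profile $x=(x^1,\dots,x^n)$ of nonnegative vectors $x^i\in\mathbb R^{Y^i}$, normalized or not, put

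$$
U^i(x)=\sum_{y\in Y}u^i(y)\,x^1(y^1)\cdots x^n(y^n),
\qquad
v^i(x)=\max_{z\in Y^i}U^i(z,x^{-i}).
$$

Thus $U^i$ is multilinear and homogeneous of degree $n$, while $v^i$ is homogeneous of degree $n-1$. The *gap* of $f\in\Delta$ is

$$
a(f)=\sum_{i=1}^n\bigl(v^i(f)-U^i(f)\bigr).
$$

The gap is continuous and nonnegative, and its zeros are exactly the equilibria.

Given a sequence $y(1),y(2),\dots$ in $Y$, define the *counts* and the *beliefs* by

$$
x(t)=y(1)+\dots+y(t),\qquad f(t)=x(t)/t .
$$

The sequence is a *fictitious play process* if $y^i(t+1)$ is a best reply to $f^{-i}(t)$ for all $i$ and all $t\ge1$. Multiplying by $t^{n-1}$, we can write this condition as

$$
U^i\bigl(y^i(t+1),x^{-i}(t)\bigr)=v^i(x(t)). \tag{1.1}
$$

The game has the FPP if, for each such process, all limit points of the beliefs are equilibria. Since $\Delta$ is compact and $a$ is continuous, this is equivalent to $a(f(t))\to0$. It is also equivalent to each of the other two formulations in [9]: the distance from $f(t)$ to the equilibrium set tends to zero; for every $\varepsilon>0$, $f(t)$ is eventually an $\varepsilon$-equilibrium.

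When all players have the same payoff function $u$, we write $U$ for $U^i$, and along a process we abbreviate

$$
p_t=U(f(t)),\qquad a_t=a(f(t)).
$$

**Lemma 1.** *In a finite game with a common payoff function $u\ge0$, every fictitious play process satisfies*

$$
s^np_s\ \ge\ t^np_t+(s-t)\,t^{n-1}(np_t+a_t)
\qquad\text{for all integers } s>t\ge1. \tag{1.2}
$$

*Proof.* Let $r\ge t$. By multilinearity, $U(x(r)+y(r+1))$ is a sum of $2^n$ nonnegative terms. Keep only those in which at most one argument comes from $y(r+1)$. By (1.1),

$$
U(x(r+1))-U(x(r))\ \ge\ \sum_{i=1}^n v^i(x(r))\ \ge\ \sum_{i=1}^n v^i(x(t)), \tag{1.3}
$$

where the second inequality holds because $u\ge0$ and $x(r)\ge x(t)$ in every coordinate. By homogeneity, $U(x(r))=r^np_r$ and the last sum equals $t^{n-1}(np_t+a_t)$. Now add (1.3) over $r=t,\dots,s-1$. ∎

**Theorem A** (Monderer and Shapley). *A finite game in which all players have the same payoff function has the FPP.*

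*Proof.* Adding a constant to $u$ does not affect best replies, so assume $u\ge0$, and fix a fictitious play process.

First take $s=t+1$ in (1.2). Since $a_t\ge0$, we get $(t+1)^np_{t+1}\ge\frac{t+n}{t}\,t^np_t$. This says that

$$
q_t=\frac{t^n}{t(t+1)\cdots(t+n-1)}\;p_t
$$

is nondecreasing. As $q_t\le\max u$, it has a finite limit $L$. The coefficient of $p_t$ tends to $1$, so $p_t\to L$.

Next fix $\lambda>1$ and take $s=\lceil\lambda t\rceil$ in (1.2). Dividing by $(s-t)t^{n-1}$ and letting $t\to\infty$, we get

$$
a_t\ \le\ \frac{(s/t)^np_s-p_t}{s/t-1}-np_t
\ \longrightarrow\ L\left(\frac{\lambda^n-1}{\lambda-1}-n\right).
$$

The limit on the right tends to $0$ as $\lambda\downarrow1$. Hence $\limsup a_t\le0$, and so $a_t\to0$. ∎

Following [9], a game has *identical interests* if there is a common-payoff game on the same strategy sets in which each player has the same best replies to every mixed strategy profile of the others. The two games then share their fictitious play processes and their equilibria. Theorem A therefore gives the FPP for all finite games with identical interests.

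## 2. Remarks

(1) *Initial beliefs and inexact replies.* It is noted in [9] that the theorem survives changes in the first moves and in the weights given to initial beliefs. Our proof covers these variants too. Let $u\ge0$ be the common payoff function, and consider any sequence in $Y$ whose losses

$$
\varepsilon_t=\sum_{i=1}^n\Bigl(v^i(f(t))-U\bigl(y^i(t+1),f^{-i}(t)\bigr)\Bigr)
$$

satisfy $\sum_t\varepsilon_t/t<\infty$. The lower bound in (1.3) decreases by $r^{n-1}\varepsilon_r$, so (1.2) holds with $\sum_{r=t}^{s-1}r^{n-1}\varepsilon_r$ subtracted from its right side.

For $s=t+1$ this yields $q_{t+1}\ge q_t-\varepsilon_t/t$. Thus $q_t+\sum_{r<t}\varepsilon_r/r$ is nondecreasing and bounded, and $p_t$ again converges. For $s=\lceil\lambda t\rceil$, the subtracted sum is at most $s^n\sum_{r\ge t}\varepsilon_r/r$, which is $o(t^n)$. It therefore vanishes in the last limit of the proof, and again $a_t\to0$.

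Suppose now that, after finitely many arbitrary moves, Player $i$ best replies to the beliefs $(wg+x^j(t))/(w+t)$ about the players $j\ne i$. Here the prior $g\in\Delta^j$ and its weight $w\ge0$ may depend on both $i$ and $j$. These beliefs differ from $f^j(t)$ by $O(1/t)$, so $\varepsilon_t=O(1/t)$ and the conclusion applies. This variant is defined by best replies alone, so the conclusion extends to games with identical interests.

(2) *The normalization.* The payoff $p_t$ itself need not be monotone. Let two players with two actions each receive $1$ if they match and $0$ otherwise. The sequence $(1,2),(2,1),(1,2)$ begins a fictitious play process, with $p_2=1/2$ and $p_3=4/9$. Dividing $U(x(t))$ by $t(t+1)$ instead of $t^2$ compensates for this drop exactly: $q_2=q_3=1/3$.

(3) *Scope of the argument.* Lemma 1 uses the multilinearity of the payoff, whereas the method of [8, 9] also applies to more general smooth potentials. Like [9], we prove convergence to the equilibrium set, and we claim neither convergence to a single equilibrium nor a rate. Reaching an approximate equilibrium can take time exponential in the number of strategies [10], and doubly exponential in the number of players when the accuracy is exponentially small [1].
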